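# The number of uniform variables needed to sample a jointly DAG-exchangeable array

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the de Finetti-type representation of a jointly exchangeable array on a finite DAG, an entry is a function of one uniform variable for each closed subgraph. We ask how many of these variables an entry must read to reproduce all $n$-entry marginals of a two-valued array, up to a fixed error $\varepsilon<1/4$ in total variation. For fixed $n\ge4$, the worst-case number is bounded on a class of DAGs if and only if two parameters are bounded: a crossing length $\ell$ and the order $a$ of the largest local symmetry group. The number is polynomially equivalent to $\ell+\log a$ for $n=4,5$, and for no other $n$. The counterexample for $n=6$ builds a locally decodable code into the local isomorphisms.

## 1 Introduction

*Joint DAG exchangeability*, introduced by Lee [Lee20], is a distributional symmetry of arrays whose coordinates are the vertices of a directed acyclic graph. It includes the symmetries studied in [Ald81], [Hoo79], [AP14] and [JLSY21]; see also [CT18] and [Jun26]. This paper studies how far the number of uniform variables in the corresponding representation can be reduced.

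One motivation for these representations comes from probabilistic programming. They allow each entry to be computed on its own, by looking up independent random variables. The number of lookups can be exponential in the size of the DAG, so it is natural to ask which of them can be avoided.

Throughout, $G$ is a finite nonempty DAG, identified with its vertex set and ordered by reachability $\prec$. We write $\mathcal A_G$ for the family of **closed** (downward-closed) subsets, and $C_v=\{u:u\preceq v\}$. A **$G$-permutation** is a bijection $\tau$ of $\mathbb N^G$ such that, for every closed $C$, two indices agree on $C$ exactly when their images do. It therefore also acts on each $\mathbb N^C$.

**Definition 1.1** ([Lee20]). A **local isomorphism** is an order isomorphism $\kappa:C_u\to C_v$. It acts on labels by $\kappa\beta=\beta\circ\kappa^{-1}$. Let $K$ be a collection of local isomorphisms that contains the identities and is closed under inverses, composition and restriction. Two vertices have the same **colour** if a member of $K$ maps one to the other. We call $K$ a **CLIC** (consistent local isomorphism class) if it contains every colour-preserving local isomorphism.

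Let $\mathbb N_K^C$ be the set of $\alpha\in\mathbb N^C$ such that $\kappa(\alpha|_{C_u})\ne\alpha|_{C_v}$ for every non-identity $\kappa:C_u\to C_v$ in $K$ with $u,v\in C$. An array $\mathbf X=(X_\alpha:\alpha\in\mathbb N_K^G)$ is **$(G,K)$-exchangeable** if its law is invariant under all $G$-permutations that commute with each $\kappa:C_u\to C_v$ in $K$ on $\mathbb N_K^{C_u}$.

Separate exchangeability is the case of **trivial** $K$, consisting of identities. Two restrictions $\alpha|_C$ and $\beta|_D$ are **equivalent** if there is a bijection $\phi:C\to D$ such that each $\alpha|_{C_v}$ is carried to $\beta|_{C_{\phi(v)}}$ by a member of $K$. We denote the class of $\alpha|_C$ by $[\alpha|_C]$.

**Theorem 1.2** ([Lee20, Theorem 2.6]). *A Borel-valued array is $(G,K)$-exchangeable if and only if it can be written as*
$$X_\alpha=f\big(U_{[\alpha|_C]}:C\in\mathcal A_G\big),\tag{1}$$
*with $f$ measurable and the $U$'s independent and uniform on $[0,1]$.*

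**Remark.** We use only the elementary "if" half of this theorem. In particular we avoid Proposition 2.10 of [Lee20], which needs a correction. For $X_{ij}=\xi_i\xi_j$ with independent uniform signs $\xi_i$, the invariant $\sigma$-fields of single labels are trivial, although $X_{12}X_{23}X_{13}=1$.

**Example 1.3.** Three families will illustrate our results.

- (a) *Aldous–Hoover arrays.* Here $G$ has $d$ vertices and no edges, and $f$ has $2^d$ arguments.
- (b) *Austin–Panchenko arrays.* Here $G$ is a disjoint union of chains of sizes $h_1\ge\dots\ge h_r$, and $K$ is trivial.
- (c) *Iterated block matrices.* Here $G$ has $h$ levels of two incomparable vertices, and each vertex precedes all vertices of later levels. For $h=2$ this is the running example of [Lee20].

The closest earlier result on the number of variables is due to Kallenberg [Kal99]; see also the survey [OR15]. He showed that, on finite index sets, the arrays in (a) can be approximated by *simple* arrays $f(U_\emptyset,U_{i_1},\dots,U_{i_d})$. The same idea gives $|G|$ variables for any DAG. We know of no earlier lower bound for this problem, and no earlier upper bound independent of depth.

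We show that Kallenberg's count has the optimal order in (a), even for four entries and adaptive lookups. In (b), for four or five entries, the longest chain is essentially free, while every other vertex has to be paid for. In (c), separate exchangeability needs a bounded number of variables for any fixed number of entries and fixed error, whereas joint exchangeability needs order $h$ already for pairs. These facts come from general bounds, stated in the next section.

## 2 Settings and Main Results

### 2.1 Main Results

From now on, arrays take values in $\{-1,1\}$ and $0<\varepsilon<1/4$. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise.

**Definition 2.1.** A **sampler** is a measurable decision tree for a function $f$ in (1). It first reads $U_\emptyset$. It then repeatedly chooses a closed set $C$, using the values seen so far, and reads $U_{[\alpha|_C]}$, until it stops with an output. As in (1), the same rule is used for every $\alpha$. Its **cost** is the expected number of nonempty sets read.

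Two arrays are **$(n,\varepsilon)$-close** if their laws on any $n$ indices are within $\varepsilon$ in total variation. Let $Q_{n,\varepsilon}(G,K)$ be the infimum of the numbers $q$ such that every $(G,K)$-exchangeable array is $(n,\varepsilon)$-close to the output of a sampler of cost at most $q$.

One sampler has to serve all $n$-tuples, and $Q_{n,\varepsilon}$ is nondecreasing in $n$. Our lower bounds apply to all samplers. Those constructed for the upper bounds choose their whole list of sets right after reading $U_\emptyset$.

**Definition 2.2.** A sequence $D_1,\dots,D_r$ of closed sets is **crossing** if, for every $t$,
$$D_t\not\subseteq\bigcup_{s<t}D_s\qquad\text{and}\qquad D_t\not\subseteq\bigcup_{s>t}D_s .$$
The **crossing length** $\ell=\ell(G)$ is the greatest length of such a sequence.

A **$K$-isomorphism** is a colour-preserving order isomorphism between closed sets. Let $\mathrm{Aut}_K(C)$ be the group of those from $C$ to itself, and put
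$$a=\max_{C\in\mathcal A_G}|\mathrm{Aut}_K(C)|,\qquad p=\ell+\log_2a .$$

**Theorem 2.3.** *Let $G$ be a finite DAG and $K$ a CLIC. For every $n\ge4$,*
$$\frac{1-4\varepsilon}{8}\,\ell\ \le\ Q_{n,\varepsilon}(G,K)\ \le\ \min\Big\{|G|,\ \big(2^{p^4}/\varepsilon\big)^{O_n(1)}\Big\}.\tag{2}$$
*Moreover,*
$$\frac{1-4\varepsilon}{16}\,p^{1/5}\ \le\ Q_{4,\varepsilon}(G,K)\ \le\ Q_{5,\varepsilon}(G,K)\ \le\ O(\varepsilon^{-6}p^7).\tag{3}$$
*In particular, for fixed $n\ge4$ and $\varepsilon$, the quantity $Q_{n,\varepsilon}$ is bounded on a class of pairs $(G,K)$ if and only if $\ell$ and $a$ are bounded on it.*

The polynomial equivalence in (3) fails for every other number of entries.

**Theorem 2.4.**

- (a) *Let $G$ be the disjoint union of two chains of size $h$, with trivial $K$. Then $p>h$, but $Q_{3,\varepsilon}=O(\varepsilon^{-2})$.*
- (b) *There are a constant $c_0>0$ and a sequence of pairs $(G,K)$ with $\ell\le511$ and $p\to\infty$ such that*
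$$Q_{6,\varepsilon}(G,K)\ge(1-4\varepsilon)\exp\Big(c_0\frac{(\log p)^2}{\log\log p}\Big).$$

For the families in Example 1.3 we obtain the exact order.

**Theorem 2.5.** *Fix $\varepsilon$.*

- (a) *For Aldous–Hoover arrays, with any $K$ and any $n\ge4$, we have $Q_{n,\varepsilon}=\Theta_\varepsilon(d)$.*
- (b) *For Austin–Panchenko arrays and $n\in\{4,5\}$, we have $Q_{n,\varepsilon}=\Theta_\varepsilon(1+h_2+\dots+h_r)$.*
- (c) *For iterated block matrices and $n\ge2$, we have $Q_{n,\varepsilon}=O_{n,\varepsilon}(1)$ if $K$ is trivial, and $Q_{n,\varepsilon}=\Theta_\varepsilon(h)$ if $K$ contains all local isomorphisms.*

**Remark.** We do not claim that the exponents in (3) are optimal. We also do not know whether the superpolynomial growth in Theorem 2.4(b) can occur with trivial $K$.

### 2.2 Nodes and essential families

For $\alpha\in\mathbb N^G$, define its **node** at $v$ recursively by
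$$\bar\alpha(v)=\big(\text{colour of }v,\ \alpha(v),\ \{\bar\alpha(u):u\prec v\}\big).$$
The next two lemmas are proved in Appendix B. The second is the DAG form of approximation by simple arrays.

**Lemma 2.6.** *Let $\alpha,\beta\in\mathbb N_K^G$. Then $\bar\alpha$ is injective, and for closed sets $C,D$ the following are equivalent:*

1. $[\alpha|_C]=[\beta|_D]$;
2. $\bar\alpha(C)=\bar\beta(D)$;
3. *$\beta|_D=\alpha\circ\sigma$ for a $K$-isomorphism $\sigma:D\to C$.*

*In the last case, $\bar\beta|_D=\bar\alpha\circ\sigma$.*

We may thus write $U_{\bar\alpha(C)}$ for $U_{[\alpha|_C]}$. Note that every injective $\alpha$ belongs to $\mathbb N_K^G$.

**Lemma 2.7.** *For all $n$ and $\varepsilon$, every $(G,K)$-exchangeable array is $(n,\varepsilon)$-close to an array $(\mathbf f(x\circ\bar\alpha))_\alpha$. Here the $x_z$, indexed by nodes, are independent and uniform on some finite set $[M]$, and $\mathbf f:[M]^G\to\{-1,1\}$ is a random function independent of $x$. Consequently $Q_{n,\varepsilon}\le|G|$.*

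All our lower bounds use one coupling argument. Let $\mathcal D$ be a family of nonempty closed sets. Two $n$-tuples of indices $(\alpha_i)$ and $(\beta_i)$ **differ only on $\mathcal D$** if
$$\bar\alpha_i(C)=\bar\alpha_j(C')\iff\bar\beta_i(C)=\bar\beta_j(C')$$
for all $i,j$ and all closed $C,C'\notin\mathcal D$. We call $\mathcal D$ **$n$-essential** for $\mathbf X$ if two such tuples satisfy $\mathbf E\prod_iX_{\alpha_i}=1$ and $\mathbf E\prod_iX_{\beta_i}=0$.

**Lemma 2.8.** *If a $(G,K)$-exchangeable array has $r$ disjoint $n$-essential families, then $Q_{n,\varepsilon}\ge(1-4\varepsilon)r/(2n)$.*

*Proof.* Take a sampler whose output $\mathbf Y$ is $(n,\varepsilon)$-close to the array. Let $\pi(\mathcal D)$ be the probability that it reads a member of $\mathcal D$. This does not depend on the index, since the inputs of a single entry are independent and uniform.

For an essential $\mathcal D$, couple the inputs of the two tuples so that they agree at all sets outside $\mathcal D$. The outputs then agree unless one of the $n$ runs for the first tuple reads a member of $\mathcal D$. Hence
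$$1-4\varepsilon\le\mathbf E\prod_iY_{\alpha_i}-\mathbf E\prod_iY_{\beta_i}\le2n\,\pi(\mathcal D).$$
The sum of $\pi(\mathcal D)$ over disjoint families is at most the cost. ∎

Let $\xi_\beta$ be independent uniform signs indexed by the restrictions $\beta=\alpha|_C$ themselves, rather than by their classes. Arrays built from these signs as below are invariant under all $G$-permutations, so they are $(G,K)$-exchangeable for every $K$.

**Lemma 2.9.**

- (a) *If $D_1,\dots,D_r$ is crossing, then $X_\alpha=\prod_t\xi_{\alpha|_{D_t}}$ has $r$ disjoint $4$-essential families.*
- (b) *If $\sigma\in\mathrm{Aut}_K(C)$ is not the identity, then $\mathcal D_\sigma=\{D\in\mathcal A_G:D\subseteq C,\ \sigma D\ne D\}$ is $2$-essential for $X_\alpha=\xi_{\alpha|_C}$.*

*Proof.* (a) Regard $G\times\{0,1\}^2$ as a subset of $\mathbb N$. For closed sets $P,S$, define four indices by
$$\alpha^{P,S}_{ij}(v)=\big(v,\ i\,1_{v\notin P},\ j\,1_{v\notin S}\big),\qquad i,j\in\{0,1\}.$$
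Restrictions to different closed sets are never equivalent. The restrictions of $\alpha_{ij}^{P,S}$ and $\alpha_{i'j'}^{P,S}$ to $D$ are equivalent exactly when they are equal, that is, when
$$(i=i'\text{ or }D\subseteq P)\quad\text{and}\quad(j=j'\text{ or }D\subseteq S).$$
So the product of the four signs attached to $D$ is $1$ if $D\subseteq P$ or $D\subseteq S$, and is a uniform sign otherwise.

Put $P_t=\bigcup_{s\le t}D_s$ and $S_t=\bigcup_{s>t}D_s$. The product of the four entries is $1$ for $(P_t,S_t)$. For $(P_{t-1},S_t)$ it is uniform, because exactly $D_t$ fails to cancel. The two tuples differ only on
$$\mathcal D_t=\{D\in\mathcal A_G:D\subseteq P_t,\ D\not\subseteq P_{t-1}\},$$
and these families are disjoint.

(b) Let $\alpha$ be injective. Let $\alpha'$ and $\beta$ equal $\alpha$ and $\alpha\circ\sigma$, respectively, on $C$, and take new distinct values outside $C$. Then $\mathbf EX_\alpha X_{\alpha'}=1$ and $\mathbf EX_\alpha X_\beta=0$. For $D,D'\notin\mathcal D_\sigma$, each of the equalities $\bar\alpha'(D)=\bar\alpha(D')$ and $\bar\beta(D)=\bar\alpha(D')$ holds exactly when $D=D'\subseteq C$. ∎

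### 2.3 Gradings and the proofs of Theorems 2.3 and 2.5

A **grading** is a nondecreasing map $\eta:G\to\{1,\dots,N\}$ that is constant on colour classes. For $0\le t\le N$, let $H_t=\{v:\eta(v)\le t\}$. Let $L_t$ be the union of those colour classes in $H_t$ whose members all precede every vertex outside $H_t$. The sets $L_t$ increase from $L_0=\emptyset$ to $L_N=G$, and need not be closed.

The **bags** of the grading are the sets $B_t=H_t\setminus L_{t-1}$ for $1\le t\le N$. The bag $B_t$ contains both $H_t\setminus L_t$ and $H_t\setminus H_{t-1}$. We use the following notation:

- $w$ is the largest size of a bag;
- $\nu(k)\le kw$ is the largest size of a union of at most $k$ bags;
- $c$ is the largest size of a colour class;
- $\lambda=\log_2a+w\log_2(2c)$, so that $\lambda\ge1$.

The following proposition is the key to the upper bounds. It is proved in Section 3.

**Proposition 2.10.** *For every grading,*
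$$Q_{n,\varepsilon}(G,K)\le\nu(k)+k(1+c\log_2a),$$
*where $k=(2^\lambda/\varepsilon)^{O_n(1)}$. For $n\le5$ one can take $k=O(\varepsilon^{-6}\lambda)$.*

*Proof of Theorem 2.3.* Use the grading $\eta(v)=|C_v|$. By Lemmas A.1 and A.2, $c\le\ell$ and $w\le\ell^3$. Hence $\lambda\le p^4$ and $w+1+c\log_2a\le2p^3$. The upper bounds follow from Lemma 2.7 and Proposition 2.10. The lower bound in (2) follows from Lemmas 2.8 and 2.9(a).

For the lower bound in (3), choose $C$ with $|\mathrm{Aut}_K(C)|=a$. Let $A_t$ be the subgroup fixing $H_t\cap C$ pointwise, and put $R=\ell^{\ell^3}$. Fixing at most $w$ further vertices gives a subgroup of index at most $c^w\le R$. In particular $[A_{t-1}:A_t]\le R$.

Starting from $t_0=0$, let $t_j$ be the least $t>t_{j-1}$ with $[A_{t_{j-1}}:A_t]>R$, for as long as there is one. Suppose this gives $t_1,\dots,t_r$. Each of these indices is at most $R^2$, and $|A_{t_r}|\le R$. Therefore
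$$\log_2a\le(2r+1)\ell^4.\tag{4}$$

Fix $j$, and write $s=t_{j-1}$, $t=t_j$. The subgroup of $A_s$ fixing $(H_t\setminus L_t)\cap C$ pointwise has index at most $R$, so it contains some $\sigma\notin A_t$. Define $\sigma_j$ to be $\sigma$ on $H_t\cap C$ and the identity on the rest of $C$. It moves only vertices of $J_j=L_t\setminus H_s$. These precede every vertex outside $H_t$, so $\sigma_j$ is a non-identity element of $\mathrm{Aut}_K(C)$.

For $i<j$, every vertex of $J_i$ precedes every vertex of $J_j$. A closed set moved by $\sigma_j$ meets $J_j$, so it contains $J_i$ and is fixed by $\sigma_i$. Thus the families $\mathcal D_{\sigma_j}$ are disjoint, and Lemmas 2.8 and 2.9(b) give $Q_{2,\varepsilon}\ge(1-4\varepsilon)r/4$.

With $q=\max\{\ell,r\}$ we now have $Q_{4,\varepsilon}\ge(1-4\varepsilon)q/8$, while (4) gives $p\le4q^5$. This proves (3). ∎

*Proof of Theorem 2.5.* Part (a) follows from (2), since the singletons form a crossing sequence.

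For (b), put $m=h_2+\dots+h_r$. The odd-numbered chains together have at least $m/2$ vertices, and so do the even-numbered chains. Lemma A.1 gives $\ell\ge1+m/2$, and (2) gives the lower bound. For the upper bound, let $\eta=t$ at the $t$-th vertex of the first chain and $\eta=1$ on all other chains. Each bag consists of the other chains and one vertex of the first. Hence $c=a=1$, $\lambda=m+1$ and $\nu(k)\le m+k$, and Proposition 2.10 applies.

For (c), Lemma A.1 gives $\ell\le2$. If $K$ is trivial, then $p\le2$, and we apply (2). In the joint case, the transposition of level $j$ moves exactly the closed sets containing one vertex of that level. These $h$ families are disjoint, so $(1-4\varepsilon)h/4\le Q_{n,\varepsilon}\le2h$. ∎

## 3 Proof of Proposition 2.10

We cut the grading at a few places and merge most of the vertices between consecutive cuts into a single variable. An energy increment argument, as in regularity lemmas, locates the cuts.

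Fix a grading and a function $f:[M]^G\to\{-1,1\}$. The **height** of a node is the value of $\eta$ on its colour. A **tagged node** is a pair consisting of a node and a finite set of nodes, and has the height of its first component. Let $x_z$ be independent and uniform on $[M]$, where $z$ ranges over nodes and tagged nodes. Let $\mathcal G_t$ be generated by the variables of height at most $t$.

A **configuration** is a tuple $\phi=(\phi_1,\dots,\phi_m)$ of injective maps from $G$ to nodes and tagged nodes, such that $\phi_i(v)$ has height $\eta(v)$. We write $\phi_I$ for the subtuple indexed by $I$, and set
$$F^\phi=\prod_{i=1}^mf(x\circ\phi_i),\qquad F_t^\phi=\mathbf E[F^\phi\mid\mathcal G_t].$$
The **type** of $\phi$ is the list of equalities $\phi_i(u)=\phi_j(v)$ that hold. It determines the law of the martingale $(F_t^\phi)$. If two configurations have the same type and agree on $H_t$, they give the same random variable $F_t$.

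Call $\phi$ **genuine** if $\phi_i=\bar\alpha_i$ with $\alpha_i\in\mathbb N_K^G$. In this case, let $\Pi_t$ be the partition of $[m]$ according to the value of $\bar\alpha_i(L_t)$. Since the $L_t$ are increasing unions of colour classes, $\Pi_t$ becomes finer as $t$ increases.

A node of $\bar\alpha_i$ of height greater than $t$ determines $\bar\alpha_i(L_t)$: take the nodes in its third component whose colours occur in $L_t$. So different blocks of $\Pi_t$ share no node above height $t$, and
$$F_t^\phi=\prod_{I\in\Pi_t}F_t^{\phi_I}.\tag{5}$$

Let $\widetilde L_t$ be the smallest closed set containing $L_t$. The sets $\bar\alpha(L_t)$ and $\bar\alpha(\widetilde L_t)$ determine each other. By Lemma 2.6,
$$\bar\alpha(L_t)=\bar\beta(L_t)\quad\Longrightarrow\quad\bar\alpha^{-1}\bar\beta|_{\widetilde L_t}\in\mathrm{Aut}_K(\widetilde L_t).\tag{6}$$

**Definition 3.1.** A **mesh** is a set $T\subseteq\{0,\dots,N\}$ containing $0$ and $N$. Its **gaps** are the intervals $(s,t]$ between consecutive points. A gap is **long** if $t-s\ge2$, and **short** otherwise. The mesh is **$(m,\delta)$-regular** if
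$$\|F_t^\phi-F_s^\phi\|_2\le\delta$$
for every long gap and every genuine $\phi$ with at most $m$ members.

The **rounding** of $\bar\alpha$ along $T$ is
$$\hat\alpha(v)=\begin{cases}\big(\bar\alpha(v),\bar\alpha(L_t)\big),&v\in L_t\setminus H_s\text{ for a long gap }(s,t],\\ \bar\alpha(v),&\text{otherwise.}\end{cases}$$

Whether a node is tagged depends only on its colour. Adding points to a mesh preserves regularity, because martingale increments are orthogonal.

For genuine $\phi$ and $t\in T$, let $\phi^t$ be obtained by rounding only the nodes of height at most $t$. Thus $\phi^0=\phi$, and we write $\hat\phi=\phi^N$. Members of one block $I$ of $\Pi_t$ receive the same tags up to height $t$. Hence $\phi_I^s$ has the same type as $\phi_I$ for all $s\le t$ in $T$.

**Lemma 3.2.** *Let $T$ be $(\lfloor m/2\rfloor,\delta)$-regular, and let $\phi$ be genuine with $m$ members. If $r\in T$ and $\Pi_r$ has one block, then*
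$$\|F_r^{\phi^r}-F_r^{\hat\phi}\|_2\le2m^2\delta .$$
*In particular, $|\mathbf EF^\phi-\mathbf EF^{\hat\phi}|\le2m^2\delta$.*

*Proof.* Consider a gap $(s,t]$ with $s\ge r$. If it is short, then $\phi^s=\phi^t$. If $\Pi_s=\Pi_t$, then any two members sharing a node with height in $(s,t]$ give it the same tag. In both cases $F_s^{\phi^s}=F_s^{\phi^t}$.

There are at most $m-1$ other gaps. Take one, and let $\psi$ be either $\phi^s$ or $\phi^t$. It agrees with $\phi$ above height $t$, so $F_t^\psi=\prod_{I\in\Pi_t}F_t^{\psi_I}$. Each $\psi_I$ has the type of $\phi_I$.

Choose a largest block $I_0$. Every other block has at most $m/2$ members. All factors are bounded by $1$, so regularity gives
$$\Big\|F_t^\psi-F_t^{\psi_{I_0}}\prod_{I\ne I_0}F_s^{\psi_I}\Big\|_2\le m\delta .$$
Conditioning on $\mathcal G_s$, we obtain
$$\Big\|F_s^\psi-\prod_{I\in\Pi_t}F_s^{\psi_I}\Big\|_2\le m\delta .$$
The last product is the same for both choices of $\psi$. Hence $\|F_s^{\phi^s}-F_s^{\phi^t}\|_2\le2m\delta$. Now condition on $\mathcal G_r$ and sum over the gaps. The final assertion is the case $r=0$. ∎

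So five entries require regularity only for pairs. For pairs we can replace a union bound by an entropy bound, which is exponentially better. The idea of storing all pair products in one density matrix comes from the work of Kerenidis and de Wolf [KdW04] on two-query codes, which uses the entropy argument of Nayak [Nay99].

**Lemma 3.3.** *For $0<\delta\le1$, there is an $(m,\delta)$-regular mesh of size at most*

- (a) *$O(\delta^{-2})$, if $m=1$;*
- (b) *$(2^\lambda/\delta)^{O_m(1)}$, for every $m$;*
- (c) *$O(\delta^{-6}\lambda)$, if $m=2$.*

*Proof.* (a) There is only one type with one member. Apply Lemma A.3 to $e(t)=\|F_t^\phi\|_2^2$, with $\theta=\delta^2$.

For (b) and (c), let $m\ge2$, and start from an $(m-1,\delta')$-regular mesh $T$, where $\delta'=\delta/(4m^2)$. Given a genuine $\phi$ with $m$ members, let $r=r(\phi)$ be the last point of $T$ at which $\Pi_r$ has one block. On a long gap $(s,t]$ with $s\ge r$, equation (5) and regularity give
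$$\Big\|F_t^\phi-\prod_{I\in\Pi_t}F_s^{\phi_I}\Big\|_2\le m\delta'.\tag{7}$$
The product is $\mathcal G_s$-measurable, so $\|F_t^\phi-F_s^\phi\|_2\le m\delta'\le\delta$. This bound passes to subintervals. It remains to refine $T$ so that, for each $\phi$, the long gaps below $r(\phi)$ are also controlled.

(b) We count the types of pairs rounded along $T$. The type of $(\hat\alpha,\hat\beta)$ is the colour-preserving partial map $\hat\alpha^{-1}\hat\beta$. If $\bar\alpha(G)=\bar\beta(G)$, there are at most $a$ possibilities.

Otherwise, let $(s,t]$ be the gap in which the partition of the pair splits. By (6), there are at most $a$ possibilities on $L_s$. The map is undefined outside $H_t$. If the gap is long, it is also undefined on $L_t\setminus H_s$, since the tags there differ. At most $2w$ vertices remain, each with at most $c+1$ possibilities.

There are therefore at most $|T|\,a(c+1)^{2w}\le|T|4^\lambda$ types of rounded pairs, and at most $(|T|4^\lambda)^{m^2}$ types of rounded configurations with $m$ members. For each of the latter, apply Lemma A.3 to $e(t)=\|F_t^{\hat\phi}\|_2^2$ with $\theta=\delta^2/4$. Add all the resulting points to $T$, and call the new mesh $T'$.

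Let $(s,t]$ be a long gap of $T'$ with $t\le r(\phi)$. The configuration $\phi^r$ has the type of $\phi$, and $\mathbf E[\,\cdot\mid\mathcal G_t]-\mathbf E[\,\cdot\mid\mathcal G_s]$ is an orthogonal projection. So Lemma 3.2, applied to $T$, gives
$$\|F_t^\phi-F_s^\phi\|_2\le\|F_t^{\hat\phi}-F_s^{\hat\phi}\|_2+2m^2\delta'\le\delta .$$
Since $|T'|\le|T|+(|T|4^\lambda)^{m^2}(2+8\delta^{-2})$, part (b) follows by induction on $m$.

(c) By (a), we may take $|T|=O(\delta^{-2})$. For each $r\in T$, we will add $O(\delta^{-4}\lambda)$ points that handle all pairs $\phi=(\bar\alpha,\bar\beta)$ with $r(\phi)=r$.

Put $u=r+1$ if a short gap starts at $r$, and $u=r$ otherwise. Let $W=F_u^{\bar\alpha}F_u^{\bar\beta}$ and $W_t=\mathbf E[W\mid\mathcal G_t]$. Then
$$\|F_u^\phi-W\|_2\le2\delta'.\tag{8}$$
Indeed, the two variables are equal if $r=N$, and by (5) they are equal if $u=r+1$. In the remaining case, condition (7) for the gap starting at $r$ on $\mathcal G_r$.

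The set $B=H_u\setminus L_r$ has at most $w$ elements. Let $Z$ be the disjoint union of $H_u$ and a second copy of $B$, with the same colours and heights. Let $\Lambda$ be the group of colour-preserving permutations of $Z$ that agree on $L_r$ with some element of $\mathrm{Aut}_K(\widetilde L_r)$. Then
$$|\Lambda|\le a(2c)^{2w}\le4^\lambda .$$

Let $f_u$ be the average of $f$ over the coordinates outside $H_u$. Take independent uniform variables $y_z\in[M]$ for $z\in Z$. Define a random vector and a random matrix by
$$\Psi_g=f_u(y\circ g|_{H_u})\quad(g\in\Lambda),\qquad \rho=\frac{\Psi\Psi^{\mathsf T}}{|\Lambda|}\oplus\Big(1-\frac{|\Psi|^2}{|\Lambda|}\Big).$$
The matrix $\rho$ has order $|\Lambda|+1$, is positive semidefinite and has trace one. Let $\rho_t$ be its conditional expectation given the $y_z$ of height at most $t$, and put
$$e(t)=\mathbf E\operatorname{tr}(\rho_t\ln\rho_t)\in[-\ln(|\Lambda|+1),\,0].$$
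For $s<t$, each value of $\rho_s$ is a finite average of the corresponding values of $\rho_t$. Hence the range of $\rho_t$ lies in that of $\rho_s$, and $\mathbf E\operatorname{tr}(\rho_t\ln\rho_s)=e(s)$. Lemma A.4 gives
$$\mathbf E\|\rho_t-\rho_s\|_{\rm tr}^2\le2\big(e(t)-e(s)\big).\tag{9}$$
In particular $e$ is nondecreasing. It depends on $r$ but not on the pair $\phi$.

Given $\phi$, send $v\in H_u$ to $\bar\alpha^{-1}\bar\beta(v)$ if this is defined, and to the second copy of $v$ otherwise. By (6), this colour-preserving injection extends to some $g_*\in\Lambda$. For every $g\in\Lambda$, the maps $g$ and $gg_*$ have the same coincidences on $H_u$ as $\bar\alpha$ and $\bar\beta$. Thus $\big(|\Lambda|\rho_t(g,gg_*)\big)_t$ has the law of $(W_t)_t$, and
$$\|W_t-W_s\|_1=\mathbf E\sum_{g\in\Lambda}\big|(\rho_t-\rho_s)(g,gg_*)\big|\le\mathbf E\|\rho_t-\rho_s\|_{\rm tr}.$$
The inequality holds because the sum is the trace of $\rho_t-\rho_s$ against a signed partial permutation matrix, whose operator norm is one.

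Since $|W_t-W_s|\le2$, inequality (9) yields
$$\|W_t-W_s\|_2^4\le4\|W_t-W_s\|_1^2\le8\big(e(t)-e(s)\big).$$
Apply Lemma A.3 with $\theta=\delta^4/128$. This adds $O(\delta^{-4}\lambda)$ points and makes $\|W_t-W_s\|_2\le\delta/2$ on long gaps. For such a gap with $t\le r$, inequality (8) gives $\|F_t^\phi-F_s^\phi\|_2\le\delta$. ∎

*Proof of Proposition 2.10.* We may assume $n\ge2$. Apply Lemma 2.7 with error $\varepsilon/2$, and generate $\mathbf f$ from $U_\emptyset$. By convexity of total variation, it suffices to approximate $(f(x\circ\bar\alpha))_\alpha$ within $\varepsilon/2$ for each of the finitely many values $f$ of $\mathbf f$.

Put $\delta=\varepsilon/(2^{n+1}n^2)$. Lemma 3.3 gives an $(\lfloor n/2\rfloor,\delta)$-regular mesh $T$ with $|T|\le k$, for $k$ as in the statement. By Lemma 3.2, rounding changes each moment of at most $n$ entries by at most $2n^2\delta$. By Fourier inversion on $\{-1,1\}^n$, it changes each $n$-entry law by at most $2^{n-1}\cdot2n^2\delta=\varepsilon/2$.

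It remains to sample $(f(x\circ\hat\alpha))_\alpha$. We split each $U$ into independent uniform variables, one for each use below. For an untagged vertex $v$, generate $x_{\bar\alpha(v)}$ from $U_{\bar\alpha(C_v)}$. The untagged vertices of a gap $(s,t]$ lie in $B_t$, so these reads cost at most $\nu(k)$.

For the tagged vertices of a long gap $(s,t]$, put $D=\widetilde L_t$ and $S=\bar\alpha(D)$. From the single variable $U_S$, generate independent uniform variables $V_v^S\in[M]$ for $v\in D$. All indices with the same $S$ must assign these variables to the nodes of $S$ in the same way.

To arrange this, choose vertices $v_1,\dots,v_j\in D$ with $j\le\log_2a$ whose pointwise stabilizer in $\mathrm{Aut}_K(D)$ is trivial. This is possible because fixing a moved vertex at least halves a group. For each $v\in D$ with the colour of some $v_i$, read an auxiliary uniform variable $\zeta_{\bar\alpha(v)}\in[0,1]$ from $U_{\bar\alpha(C_v)}$. Among the bijections
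$$\iota=\bar\alpha\circ\sigma:D\to S,\qquad\sigma\in\mathrm{Aut}_K(D),$$
let $\iota_S$ minimize $(\zeta_{\iota(v_1)},\dots,\zeta_{\iota(v_j)})$ lexicographically. It is almost surely unique, and by (6) it depends on $\alpha$ only through $S$. The corresponding $\sigma$ is a function of the values read.

Give the tagged node $(z,\bar\alpha(L_t))$ the value $V^S_{\iota_S^{-1}(z)}$. Conditionally on $\zeta$, distinct tagged nodes receive independent uniform values, as required. Each long gap costs at most $1+c\log_2a$ reads. ∎

## 4 Proof of Theorem 2.4

*Proof of (a).* Lemma A.1 gives $\ell\ge h+1$. As in the last proof, we may fix $f$.

Grade the first chain by position, and put $\eta=1$ on the second. By Lemma 3.3(a), there is a $(1,\delta)$-regular mesh of size $O(\delta^{-2})$ containing $h-1$. On each long gap $(s,t]$, the set $L_t$ consists of the first $t$ vertices of the first chain.

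After rounding, two entries share the variable of a first-chain vertex in a gap $(s,t]$ exactly when their first $t$ labels on that chain agree. This type is again that of a genuine configuration: replace the label of each such vertex by a number encoding those $t$ labels. We can therefore round a second time, with the same $f$ and the roles of the chains exchanged.

Since $\lfloor3/2\rfloor=1$, Lemma 3.2 shows that the two roundings change moments of at most three entries by $O(\delta)$. The resulting array can be sampled with one read for each gap of each chain. Take $\delta$ to be a small constant multiple of $\varepsilon$. ∎

For (b) we use the two ingredients of Efremenko's three-query locally decodable code. The first rests on a construction of Grolmusz [Gro00].

**Lemma 4.1** ([Efr12]; see also [CFL+13, Section 2]). *There are a constant $c_1>0$, a set $S\subseteq\mathbb Z_{511}\setminus\{0\}$ and a generator $\gamma$ of $\mathbb F_{512}^\times$ with the following properties.*

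1. *For all large $h$ there are $u_1,\dots,u_k\in\mathbb Z_{511}^h$, with $k\ge\exp(c_1(\log h)^2/\log\log h)$, such that $\langle u_j,u_j\rangle=0$ and $\langle u_j,u_t\rangle\in S$ for $j\ne t$.*
2. *There is a trinomial $P(y)=\sum_{r=1}^3\gamma^{e_r}y^{b_r}$ with $P(1)=1$ and $P(\gamma^s)=0$ for all $s\in S$.*

*Proof of (b).* Let $G$ have the levels $\{i\}\times\mathbb Z_{511}$ for $0\le i\le h$, followed by $k$ one-vertex levels $v_1,\dots,v_k$. Each level is an antichain and precedes all later levels. Let $K$ contain all local isomorphisms, so that the colour classes are the levels. Then $\ell\le511$ by Lemma A.1, and $a=(511!)^{h+1}$. Thus $p=\Theta(h)$.

For an index $\alpha$, let $z_i\in\mathbb Z_{511}$ be the value of $q$ that maximizes $U_{\bar\alpha(C_{(i,q)})}$, and write $z=(z_1,\dots,z_h)$. Let $y_j$ be a uniform element of $\mathbb F_{512}$ generated from $U_{\bar\alpha(C_{v_j})}$. Fix a nontrivial additive character $\chi:\mathbb F_{512}\to\{-1,1\}$, and set
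$$X_\alpha=\chi\Big(\sum_{j=1}^ky_j\,\gamma^{z_0+\langle u_j,z\rangle}\Big).$$
This array has the form (1), so it is $(G,K)$-exchangeable. We claim that each singleton $\{C_{v_t}\}$ is $6$-essential for it.

An element $g\in\mathbb Z_{511}^{h+1}$ acts on $G$ by $(i,q)\mapsto(i,q-g_i)$, fixing each $v_j$. Replacing $\alpha$ by $\alpha\circ g$ adds $g$ to $(z_0,z)$ and leaves the $y_j$ unchanged. With $g_{t,r}=(e_r,b_ru_t)$, Lemma 4.1 gives
$$\prod_{r=1}^3X_{\alpha\circ g_{t,r}}
=\chi\Big(\sum_jy_j\gamma^{z_0+\langle u_j,z\rangle}P\big(\gamma^{\langle u_j,u_t\rangle}\big)\Big)
=\chi\big(y_t\gamma^{z_0+\langle u_t,z\rangle}\big).\tag{10}$$

Fix an injective $\alpha$. Let $\alpha^s$ be obtained by giving $v_{s+1},\dots,v_k$ new distinct labels. For $s=t$ and $s=t-1$, consider the six indices
$$\alpha\circ g_{t,r},\qquad\alpha^s\circ g_{t,r}\qquad(r=1,2,3).$$
For $s=t$, the two triples give the same value in (10), so the product of the six entries is $1$. For $s=t-1$, they use independent copies of $y_t$, so the product has mean zero.

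A closed set other than $C_{v_t}$ is either contained in $C_{v_t}\setminus\{v_t\}$ or equal to $C_{v_j}$ with $j>t$. On sets of the first kind, the two six-tuples have identical restrictions. On a set of the second kind, in both six-tuples, the node sets coincide within each triple and differ between the triples. Node sets of different sizes never coincide. Hence the six-tuples differ only on $\{C_{v_t}\}$, which proves the claim.

Lemma 2.8 now gives $Q_{6,\varepsilon}\ge(1-4\varepsilon)k/12$. Since $p=\Theta(h)$, the theorem follows for large $h$. ∎

## A Supplementary Lemmas

**Lemma A.1.**

- (a) *Every antichain of $G$ has at most $\ell$ elements. In particular $c\le\ell$.*
- (b) *If $A,B\subseteq G$ have $r$ elements each, and every vertex of $A$ is incomparable with every vertex of $B$, then $\ell\ge r+1$.*
- (c) *If $G$ consists of levels that are antichains of size at most $q$, each preceding all later levels, then $\ell\le q$.*

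*Proof.* (a) The sets $C_v$, for $v$ in an antichain, form a crossing sequence. Vertices of one colour have the same value of $|C_v|$, so they form an antichain.

(b) The case $r=0$ follows from (a). Otherwise list $A$ as $u_1,\dots,u_r$ and $B$ as $v_1,\dots,v_r$, compatibly with the order. Put $D_j=C_{u_j}\cup C_{v_{r-j}}$ for $0\le j\le r$, where $C_{u_0}=C_{v_0}=\emptyset$. These sets are nonempty. For $j\ge1$, the vertex $u_j$ lies in no earlier set. For $j<r$, the vertex $v_{r-j}$ lies in no later set.

(c) The terms of a crossing sequence are pairwise incomparable under inclusion. If there are at least two, they all consist of the same full levels and a nonempty part of the next level. Each term adds a new vertex of that level to the union of its predecessors. ∎

**Lemma A.2.** *The grading $\eta(v)=|C_v|$ has $w\le\ell^3$.*

*Proof.* Let $E_t$ be the set of $u\in H_t$ that fail to precede some vertex outside $H_t$. Suppose $u_1\prec\dots\prec u_r$ lie in $E_t$, and choose $v\notin H_t$ with $u_1\not\prec v$. Then all the $u_i$ lie in $C_{u_r}\setminus C_v$. Since $|C_v|>t\ge|C_{u_r}|$, the set $C_v\setminus C_{u_r}$ also has at least $r$ elements. These two differences are mutually incomparable, so $r\le\ell-1$ by Lemma A.1(b).

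Repeatedly removing minimal elements splits $E_t$ into at most $\ell-1$ antichains, so $|E_t|\le\ell(\ell-1)$. The set $H_t\setminus L_t$ is the union of the colour classes meeting $E_t$, and so has at most $\ell^2(\ell-1)$ elements. Finally, $B_t$ is the union of $H_{t-1}\setminus L_{t-1}$ and the antichain $H_t\setminus H_{t-1}$. Hence $|B_t|\le\ell^2(\ell-1)+\ell\le\ell^3$. ∎

**Lemma A.3.** *Let $e:\{0,\dots,N\}\to\mathbb R$ be nondecreasing, and let $\theta>0$. There is a mesh with at most $2+2(e(N)-e(0))/\theta$ points such that $e(t)-e(s)\le\theta$ on every long gap. The same inequality holds for every finer mesh.*

*Proof.* Assume $e(0)=0$. Take $0$, $N$, and both $t-1$ and $t$ whenever $\lfloor e(t)/\theta\rfloor>\lfloor e(t-1)/\theta\rfloor$. No long gap contains such a step. ∎

**Lemma A.4** (Quantum Pinsker inequality; see [Wat18, Chapter 5]). *Let $\rho,\sigma$ be positive semidefinite matrices of trace one, with the range of $\rho$ contained in that of $\sigma$. Then*
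$$\|\rho-\sigma\|_{\rm tr}^2\le2\operatorname{tr}\rho(\ln\rho-\ln\sigma),$$
*where $\|\cdot\|_{\rm tr}$ is the sum of the singular values.*

## B Proofs of Lemmas 2.6 and 2.7

*Proof of Lemma 2.6.* Suppose $\bar\alpha(u)=\bar\alpha(v)$ with $u\ne v$, and take $u$ minimal among the vertices occurring in such pairs. The vertices below $u$ and those below $v$ have the same set of nodes. By minimality, they are the same vertices. So the map $C_u\to C_v$ that sends $u$ to $v$ and fixes everything else is a local isomorphism preserving colours and labels. This contradicts $\alpha\in\mathbb N_K^G$.

By induction along the order, a $K$-isomorphism that preserves labels also preserves nodes. This proves the final assertion and the implication (1)⇒(2). If (2) holds, then $\sigma=\bar\alpha^{-1}\bar\beta|_D$ preserves colours and labels. It is an order isomorphism, because $u\prec v$ exactly when the node of $u$ belongs to the third component of the node of $v$. This gives (3). Restricting $\sigma^{-1}$ to the sets $C_v$ gives (3)⇒(1). ∎

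*Proof of Lemma 2.7.* Let $\mathbf f(\beta)=X_\beta$ for $\beta\in[M]^G\cap\mathbb N_K^G$, and $\mathbf f(\beta)=1$ otherwise. Take $x$ independent of $\mathbf X$, and fix $\alpha_1,\dots,\alpha_n$. With probability at least $1-(n|G|)^2/M$, the map $x$ is injective on their nodes. Condition on such an $x$.

For each colour $k$ and each set of nodes $S$, choose a permutation $\pi_{k,S}$ of $\mathbb N$ that sends $j$ to $x_{(k,j,S)}$ whenever $(k,j,S)$ is a node of some $\alpha_i$. Define
$$\tau(\beta)(v)=\pi_{k,S}(j),\qquad\text{where }\bar\beta(v)=(k,j,S).$$
The permutation used at $v$ depends only on $v$ and the labels strictly below it. So $\tau$ can be inverted along the order on every closed set, and is a $G$-permutation. Local isomorphisms in $K$ preserve nodes, so $\tau$ commutes with $K$.

Since $\tau\alpha_i=x\circ\bar\alpha_i$, the conditional law of $(\mathbf f(x\circ\bar\alpha_i))_i$ is that of $(X_{\alpha_i})_i$. It suffices to take $M\ge(n|G|)^2/\varepsilon$. To sample this array at cost $|G|$, generate $\mathbf f$ from $U_\emptyset$ and $x_{\bar\alpha(v)}$ from $U_{\bar\alpha(C_v)}$. ∎
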